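# Nearly Sharp Bounds on the Nugget Needed to Factorize Gradient-Enhanced Covariance Matrices in Floating-Point Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A nugget is added to the covariance matrix of a Gaussian process to keep its Cholesky factorization from breaking down. Selecting it to bound the condition number makes it grow linearly with the number of evaluation points $n_x$. This paper bounds the nugget that the factorization itself requires. Let $N$ be the size of the diagonally preconditioned gradient-enhanced matrix and $u$ the machine epsilon, with overflow and underflow excluded. With stochastic rounding of the entries and operations, and with pairwise summation, a nugget of order $u\sqrt{n_x}\ln N+u^2N\ln^2N$ suffices with high probability, provided it is at most $1/3$. This holds for the Gaussian, Matérn $\frac52$, and rational quadratic kernels, for all points and hyperparameters. The condition number may then exceed $1/u$, yet the computed mean retains its usual error bound for functions in the kernel's Hilbert space. For the Gaussian kernel, some point sets need a nugget of order $u\sqrt{n_x}$ for the stored matrix to be positive definite, and of order $un_x$ under round to nearest. We also treat the textbook outer-product factorization of general matrices with bounded diagonal. Its classical requirement, a smallest eigenvalue of order $N^2u$, falls to $N^{3/2}u$ with a random ordering, to $Nu$ with stochastic rounding, and to $N^{1/2}u\ln N$ with both. All four exponents are attained when $N^4u$ is small.

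## 1 Introduction

Gradient-enhanced Gaussian processes (GPs) are surrogates built from the values and gradients of an expensive function. With $n_x$ points in $d$ dimensions, their covariance matrix has size $N=n_x(d+1)$. It becomes numerically singular when the points cluster, as they do when an optimizer converges. The standard remedy is to add a nugget $\eta$ to the diagonal before computing the Cholesky factor. The nugget degrades the surrogate, so one would like to know how small it can be.

Marchildon and Zingg [14] scaled the matrix to unit diagonal. For the Gaussian kernel they proved that a nugget of order $n_x\sqrt d/\kappa_{\max}$ then keeps the condition number below a chosen $\kappa_{\max}$, for all points and hyperparameters. Their optimizer relies on this result [15]. However, the condition number is only a proxy for breakdown and rounding error, and $\kappa_{\max}$ is left to the user. Other software either fixes the nugget or increases it until the factorization succeeds [13]. Scott [16] reports that breakdown acts as a hidden constraint on the hyperparameters, while a fixed nugget biases the posterior.

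The available guarantees are pessimistic. Following Wilkinson [18], Demmel [7] showed that the factorization of a matrix with unit diagonal succeeds if its smallest eigenvalue exceeds a multiple of $N^2u$, where $u$ is the machine epsilon. See [9, Chapter 10], and [11] for scaling and shifting in low precision. Probabilistic analyses [6, 10] lower this to $N^{3/2}u$, up to logarithms. Pairwise summation [8, 9] lowers it to $Nu$, again up to logarithms. These analyses bound each entry of the error separately, and they cannot go below $Nu$ for dense covariance matrices.

This paper shows that, with stochastic rounding and pairwise summation, the required nugget is $u\sqrt{n_x}$ up to a logarithm and a term of second order in $u$. The leading term depends on $d$ only through the logarithm. The condition number can be far above $1/u$, and the computed mean is still accurate for functions in the kernel's Hilbert space. For general covariance matrices, the square root cannot be improved by rounding the entries differently, or by using another algorithm on the rounded data. We also determine the worst-case exponent of $N$ for the textbook factorization under each combination of rounding mode and given or random ordering. In particular, the order of Demmel's bound is attained with round to nearest, and shuffling the rows and columns improves it by $\sqrt N$.

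Several ingredients come from earlier work. Random quantization of kernel matrices was studied in [1]. The martingale structure of stochastic rounding is established in [6], and matrix concentration was applied to rounding errors in QR factorization in [5]. Kyng and Sachdeva [12] combined a random elimination order with matrix martingales to sparsify Laplacians. The expected decrease of a Schur complement under a random pivot is central to [4]. The step added here is to show that positive definiteness limits the total variance of all rounding errors in a row, over the whole factorization.

Sections 2 and 3 give the notation and the GP. Section 4 describes the factorizations, and Section 5 bounds their errors. Section 6 selects the nugget and bounds the error in the mean. Lower bounds are stated in Section 7 and conclusions in Section 8.

## 2 Notation

Matrices are sans-serif capitals, vectors are bold, and their entries are lowercase. The vector of ones is $\mathbf 1$. Norms are Euclidean, spectral, or Hilbert norms, except for the Frobenius norm $\|\cdot\|_F$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a failure probability $\delta\in(0,1)$ we write
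$$\omega=\ln(eN/\delta).$$
An $N\times N$ matrix is *admissible* if it is symmetric positive definite and its diagonal entries are at most $4/3$.

## 3 Gaussian process

### 3.1 Gradient-enhanced covariance matrix

The kernel is the Gaussian, Matérn $\frac52$, or rational quadratic function of $\|\tilde{\mathbf r}\|$, where $\tilde r_i=\gamma_i(x_i-x_i')$ and $\gamma_i>0$. The Gaussian kernel is $e^{-\|\tilde{\mathbf r}\|^2/2}$. Let $\mathsf K_\nabla$ be the kernel matrix of the values and partial derivatives at $n_x$ points, which may coincide. As in [14], define
$$\tilde{\mathsf K}_\nabla=\mathsf P^{-1}\mathsf K_\nabla\mathsf P^{-1},\qquad \mathsf B=\tilde{\mathsf K}_\nabla+\eta\mathsf I,\tag{1}$$
where $\mathsf P^2$ is the diagonal part of $\mathsf K_\nabla$. The matrix $\mathsf B$ is admissible for $0<\eta\le1/3$.

The scaled observations are represented by unit vectors $\phi_1,\dots,\phi_N$ in the reproducing kernel Hilbert space $\mathcal H$, and $\tilde{\mathsf K}_\nabla$ is their Gram matrix.

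**Lemma 1.** *For all points and hyperparameters, $\|\tilde{\mathsf K}_\nabla\|\le n_x$.*

*Proof.* The kernel is even in each $\tilde r_i$, so the $d+1$ vectors belonging to one point are orthonormal. Group the sum $\sum_iv_i\phi_i$ by points. The triangle and Cauchy–Schwarz inequalities give $\|\sum_iv_i\phi_i\|^2\le n_x\|\mathbf v\|^2$. ∎

### 3.2 Evaluating the Gaussian process

We take the prior mean to be known and subtracted, and assume $f\in\mathcal H$. Let the unit vector $\phi$ represent the quantity to be predicted, either a value or a scaled derivative. Put $y_i=\langle f,\phi_i\rangle$ and $k_i=\langle\phi,\phi_i\rangle$. The posterior mean and normalized variance are
$$\mu_\eta=\mathbf k^\top\mathsf B^{-1}\mathbf y,\qquad 
\sigma_\eta^2=1-\mathbf k^\top\mathsf B^{-1}\mathbf k=\min_{\mathbf w}\Big(\big\|\phi-\sum_iw_i\phi_i\big\|^2+\eta\|\mathbf w\|^2\Big).\tag{2}$$
The minimizer is $\mathbf w=\mathsf B^{-1}\mathbf k$. It follows that
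$$|\langle f,\phi\rangle-\mu_\eta|\le\sigma_\eta\|f\|,\qquad \|\mathbf w\|\le\frac{\sigma_\eta}{\sqrt\eta},\qquad \sigma_\eta^2\ge\frac{\eta}{\|\mathsf B\|}.\tag{3}$$
For the last bound, apply Cauchy–Schwarz to $1\le\|\phi-\sum_i w_i\phi_i\|+\|\tilde{\mathsf K}_\nabla\|^{1/2}\|\mathbf w\|$. Eq. (2) also gives $\mathbf k^\top\mathsf B^{-1}\mathbf k\le1$, and in the same way $\mathbf y^\top\mathsf B^{-1}\mathbf y\le\|f\|^2$.

## 4 Cholesky factorization in floating-point arithmetic

### 4.1 Rounding

We use binary floating-point numbers with unbounded exponent. Their spacing in $[2^j,2^{j+1}]$ is $2^ju$, and $u\le2^{-7}$. Every rounding satisfies
$$\mathrm{fl}(z)=z+\xi,\qquad|\xi|\le u|z|.\tag{4}$$
Rounding is *unbiased* if each $\xi$ has mean zero conditionally on everything that precedes it. Stochastic rounding is unbiased: it returns one of the two neighbours of $z$, with probabilities that make the mean equal to $z$.

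The upper bounds use only Eq. (4) and, where stated, unbiasedness. They therefore remain valid if some roundings are omitted, as in a fused multiply-add. Input entries are assumed to be evaluated exactly and rounded once.

### 4.2 Two factorizations

Each symmetric pair of entries is computed once. A factorization *breaks down* if a pivot is not positive.

**Algorithm 1: Outer-product factorization**

1. Store $\mathsf S=\mathrm{fl}(\mathsf B)$. Then repeat steps 2–4 for $k=1,\dots,N$.
2. Select a pivot $p$ from the remaining indices.
3. Set $l_{pk}=\mathrm{fl}(\sqrt{s_{pp}})$, and $l_{ik}=\mathrm{fl}(s_{ip}/l_{pk})$ for the other remaining $i$.
4. Set $s_{ij}\leftarrow\mathrm{fl}(s_{ij}-\mathrm{fl}(l_{ik}l_{jk}))$ for remaining $i,j\ne p$. Set row and column $p$ of $\mathsf S$ to zero.

The *given order* is $p=k$. In the *random order*, $p$ is drawn uniformly from the remaining indices, which amounts to shuffling the matrix beforehand.

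For the second algorithm, the *pairwise sum* of at most $N$ terms is defined on the dyadic intervals $I=\{a2^q+1,\dots,(a+1)2^q\}$, with levels $0\le q\le Q=\lceil\log_2N\rceil$. A singleton holds the corresponding term, or zero if there is none. A longer interval holds the rounded sum of its two halves.

**Algorithm 2: Factorization with pairwise summation**

1. Store $\hat{\mathsf B}=\mathrm{fl}(\mathsf B)$. Then repeat steps 2–3 for $k=1,\dots,N$, with pivot $p=k$.
2. For $i\ge k$, let $g_{ik}$ be the pairwise sum of $\mathrm{fl}(l_{ir}l_{kr})$ over $r<k$, and set $s_{ik}=\mathrm{fl}(\hat b_{ik}-g_{ik})$.
3. Set $l_{kk}=\mathrm{fl}(\sqrt{s_{kk}})$, and $l_{ik}=\mathrm{fl}(s_{ik}/l_{kk})$ for $i>k$.

Both algorithms need $N^3/3+\mathcal O(N^2)$ operations. The columns of $\mathsf L$ are denoted by $\mathbf l_k$, and entries that have not been computed are zero.

### 4.3 The backward error

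We track a symmetric matrix $\mathsf E$ that starts at zero. Each rounding made for entry $(i,j)$ adds a *contribution* to $e_{ij}=e_{ji}$:

- storage and subtraction contribute $\xi$;
- a product, or an addition inside a pairwise sum, contributes $-\xi$;
- a division contributes $l_{ik}l_{pk}-s_{ip}$;
- a square root contributes $l_{pk}^2-s_{pp}$.

Except for the square roots, every contribution is bounded by $ua$, where its *size* $a$ is known before the rounding. The size is $|s_{ip}|$ for a division and $|z|$ otherwise.

Place a checkpoint before each square root. In Algorithm 1 it comes before the pivot is selected. At checkpoint $k$, the matrix
$$\mathsf S_k=\mathsf B+\mathsf E-\sum_{r<k}\mathbf l_r\mathbf l_r^\top\tag{5}$$
vanishes in the rows and columns of earlier pivots. Its remaining block is thus an exact Schur complement of $\mathsf B+\mathsf E$. In Algorithm 1 it is the stored matrix $\mathsf S$. In Algorithm 2 its $k$-th column holds the computed $s_{ik}$. On completion, $\mathsf L\mathsf L^\top=\mathsf B+\mathsf E$.

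Fix $0<t\le\lambda_{\min}(\mathsf B)/2$. The *stopped run* halts at the first checkpoint where $\|\mathsf E\|>t$. If it ends with $\|\mathsf E\|\le t$, it was never halted. By the next lemma it then is a completed run of the algorithm, so it suffices to bound its final error.

**Lemma 2.** *Let $\mathsf B$ be admissible. The stopped run does not break down. At each checkpoint that it passes, the entries of $\mathsf S_k$ satisfy $|s_{ij}|\le2$, and $l_{ik}^2\ge s_{ip}^2/4$. At its end,*
$$\sum_kl_{ik}^2\le4\quad\text{for all }i,\qquad\|\mathsf L\|^2\le5\|\mathsf B\|.\tag{6}$$
*The square roots contribute a diagonal matrix of norm at most $Cu\min(1,\|\mathsf B\|^{1/2})$.*

*Proof.* At such a checkpoint, $\mathsf B+\mathsf E$ is positive definite. Its diagonal is at most $2$ and its norm is at most $\frac32\|\mathsf B\|$. Its Schur complement has the same three properties, so the pivot is positive and $|s_{ij}|\le2$.

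Let $l_i'=s_{ip}/\sqrt{s_{pp}}$. Eq. (4) gives $\frac12l_i'^2\le l_{ik}^2\le2l_i'^2$, and
$$\sum_{r<k}\mathbf l_r\mathbf l_r^\top+\mathbf l'\mathbf l'^\top\preceq\mathsf B+\mathsf E.$$
Using this at the last checkpoint passed proves Eq. (6). Finally, each diagonal entry receives at most one square-root contribution, which is bounded by $3us_{pp}$. ∎

With unbiased rounding, the other contributions sum to a matrix martingale $\mathsf M$. Let $T_i$ be the sum of their squared sizes in row $i$.

**Lemma 3.** *Suppose that rounding is unbiased and all sizes are at most $a_*$. For any fixed $T$,*
$$\Pr\Big(\|\mathsf M\|>Cu\big(\sqrt{T\omega}+a_*\omega\big)\ \text{ and }\ \max_iT_i\le T\Big)\le\delta/2.$$

*Proof.* The matrix Freedman inequality [17] concerns a symmetric $N\times N$ martingale whose increments have norm at most $R$. If $\mathsf W$ is the sum of the conditional expectations of the squared increments, it states that
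$$\Pr(\|\mathsf M\|\ge z,\ \|\mathsf W\|\le v)\le2N\exp\Big(-\frac{z^2}{2v+2Rz/3}\Big).$$
Here each increment occupies one symmetric pair of entries, so its square is diagonal. Hence $\mathsf W$ is diagonal with $w_{ii}\le u^2T_i$. Take $R=ua_*$ and $v=u^2T$. ∎

We also use Azuma's inequality. If the increments of a scalar martingale have predictable bounds whose squares always sum to at most $A$, then its absolute value exceeds $z$ with probability at most $2e^{-z^2/(2A)}$.

## 5 Bounding the backward error

### 5.1 Pairwise summation

**Theorem 1.** *Let $\mathsf B$ be admissible, let rounding be unbiased, and assume $u\sqrt N\ln(eN)\le1/2$. There is an absolute constant $C$ such that, if*
$$t=Cu\,\omega\sqrt{\|\mathsf B\|}\quad\text{and}\quad\lambda_{\min}(\mathsf B)\ge2t,$$
*then with probability at least $1-\delta$, Algorithm 2 completes and $\|\mathsf L\mathsf L^\top-\mathsf B\|\le t$.*

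*Proof.* Consider the stopped run. For a dyadic interval $I$, let $\mathsf G^I=\sum_{r\in I}\mathbf l_r\mathbf l_r^\top$. Take an entry $(i,j)$ with $j\le i$ that has been processed. Since $l_{jr}=0$ for $r>j$, the number rounded at an interval $I$ of level $q$ is
$$z=g^I_{ij}-\mathbb 1_{\{j\in I\}}\,l_{ij}l_{jj}+\rho.\tag{7}$$
Here $\rho$ is the error from the lower levels, and level zero accounts for the products. Each term has been rounded at most $q$ times, so
$$|\rho|\le\big((1+u)^q-1\big)\sum_{r\in I}|l_{ir}l_{jr}|\le2Qu\sqrt{g^I_{ii}\,g^I_{jj}}.$$

Fix a row $i$ and a level. We sum the squares of the three terms in Eq. (7) over the intervals of this level and over the whole row, on both sides of the diagonal. For the first term, $0\preceq\mathsf G^I\preceq\|\mathsf L\|^2\mathsf I$ and Eq. (6) give
$$\sum_I\sum_j(g^I_{ij})^2=\sum_I\big((\mathsf G^I)^2\big)_{ii}\le\|\mathsf L\|^2\sum_Ig^I_{ii}\le4\|\mathsf L\|^2.$$
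The second term occurs in one interval for each entry, and
$$\sum_{j\le i}l_{ij}^2l_{jj}^2+\sum_{j>i}l_{ji}^2l_{ii}^2\le8\|\mathsf L\|^2.$$
For the third term, the assumption implies $Q^2u^2N\le1$, so
$$4Q^2u^2\sum_Ig^I_{ii}\operatorname{tr}\mathsf G^I\le16Q^2u^2N\|\mathsf L\|^2\le16\|\mathsf L\|^2.$$
Each level therefore adds at most $C\|\mathsf B\|$ to $T_i$.

Storage adds $\sum_jb_{ij}^2\le\frac43\|\mathsf B\|$. The sizes for the final subtraction and division are at most $C(|b_{ij}|+|z|)$, with $z$ taken at the top level, so they also add at most $C\|\mathsf B\|$. Consequently
$$T_i\le C\|\mathsf B\|\ln(eN),$$
and no single size exceeds $C\|\mathsf B\|^{1/2}$. Lemmas 2 and 3 now give $\|\mathsf E\|\le t$ with probability at least $1-\delta$. ∎

Without unbiasedness, the contributions to one entry at one level total at most $Cu$, by Eq. (6) and Cauchy–Schwarz. This recovers the classical value $t=CuN\ln(eN)$.

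### 5.2 The outer-product factorization

Algorithm 1 rounds each entry up to $2N$ times. In step $k$, entry $(i,j)$ receives at most two contributions. In terms of the entries $s_{ij}$ of $\mathsf S_k$, their sizes and the total change $\Delta_k$ in $\mathsf E$ satisfy
$$a\le|s_{ij}|+2|l_{ik}l_{jk}|,\qquad|(\Delta_k)_{ij}|\le Cu\big(|s_{ij}|+|l_{ik}l_{jk}|\big).\tag{8}$$
Errors can thus accumulate only while the Schur complement has large entries. Define
$$V_i=\sum_k\sum_j(\mathsf S_k)_{ij}^2,$$
where $k$ ranges over the checkpoints passed by the stopped run. In the given order, $V_i$ can be of order $N^2$. A random order prevents this.

**Lemma 4.** *Use the random order and any rounding. For each $i$, $V_i\le32N\ln(e/\delta)$ with probability at least $1-\delta$. Also, $\sum_iV_i\le32N^2\ln(e/\delta)$ with probability at least $1-\delta$.*

*Proof.* Let $Y_k\ge0$ be adapted random variables with $\sum_kY_k\le1$, and let $\bar Y_k$ be the expectation of $Y_k$ given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $e^{\bar Y_k/2-Y_k}$ is at most one. Multiplying over $k$ and applying Markov's inequality gives
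$$\Pr\Big(\sum_k\bar Y_k>2\ln(e/\delta)\Big)\le\delta.$$

The pivot is uniform on at most $N$ indices. Lemma 2 therefore gives
$$\mathbb E\big[l_{ik}^2\mid\text{past}\big]\ge\frac1{4N}\sum_j(\mathsf S_k)_{ij}^2.$$
By Eq. (6) we may take $Y_k=l_{ik}^2/4$, which proves the first claim. Taking $Y_k=\|\mathbf l_k\|^2/(4N)$ proves the second. ∎

**Theorem 2.** *Let $\mathsf B$ be admissible. For a sufficiently large absolute constant $C$, define $t$ as follows:*

- *(a) for any rounding and any order, $t=CuN^2$;*
- *(b) for any rounding and the random order, $t=CuN^{3/2}\sqrt{\ln(e/\delta)}$;*
- *(c) for unbiased rounding and any order, $t=Cu\sqrt{N(N+\ln(1/\delta))}$;*
- *(d) for unbiased rounding and the random order, $t=Cu\,\omega\sqrt N$.*

*If $\lambda_{\min}(\mathsf B)\ge2t$, then with probability at least $1-\delta$, Algorithm 1 completes and $\|\mathsf L\mathsf L^\top-\mathsf B\|\le t$.*

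Case (a) is the classical deterministic result [7], included for comparison.

*Proof.* In the stopped run, every contribution is at most $Cu$, by Lemma 2 and Eq. (8). Each entry receives at most $2N$ of them, which proves (a).

For (b), Eqs. (6) and (8) and Cauchy–Schwarz give
$$\|\mathsf E\|_F\le u\|\mathsf B\|_F+Cu\sum_k\big(\|\mathsf S_k\|_F+\|\mathbf l_k\|^2\big)\le Cu\Big(N+\big(N\sum_iV_i\big)^{1/2}\Big).$$
The second part of Lemma 4 completes this case.

For (c), fix a unit vector $\mathbf v$. A contribution to entry $(i,j)$ changes the martingale $\mathbf v^\top\mathsf M\mathbf v$ by at most $Cu|v_iv_j|$. The squares of these bounds sum to at most $CNu^2$. The unit sphere has a $\frac14$-net with at most $9^N$ points, and $\|\mathsf M\|$ is at most twice the maximum of $|\mathbf v^\top\mathsf M\mathbf v|$ on this net. Azuma's inequality and a union bound give the result.

For (d), Eqs. (6) and (8) give
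$$T_i\le C\Big(\sum_jb_{ij}^2+V_i+\sum_kl_{ik}^2\|\mathbf l_k\|^2\Big)\le C(N+V_i).$$
Apply Lemma 4 with $\delta/(2N)$ in place of $\delta$. Then $\max_iT_i\le CN\omega$ with probability at least $1-\delta/2$. Lemma 3 with $a_*=C$ completes the proof. ∎

## 6 Implementation

Lemma 1 and Theorem 1 lead to the following procedure. After the inputs are stored, all operations use the working precision and unbiased rounding.

**Algorithm 3: Mean of the gradient-enhanced GP**

1. Select a tolerance $\varepsilon\in(0,1]$, a failure probability $\delta$, and a nugget with
$$C\Big(\frac{u\,\omega\sqrt{n_x}}{\varepsilon}+\frac{u^2\omega^2N}{\varepsilon^2}\Big)\le\eta\le\frac13.\tag{9}$$
2. Factorize $\mathsf B$ from Eq. (1) with Algorithm 2.
3. Round $\mathbf y$ and solve $\mathsf L\mathbf a=\mathbf y$ by forward substitution with pairwise sums.
4. Round $\mathbf k$ and solve $\mathsf L\mathbf b=\mathbf k$ in the same way.
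5. Return the pairwise sum $\hat\mu$ of the products $\mathrm{fl}(a_ib_i)$.

**Theorem 3.** *Consider any kernel from Section 3.1, any points and hyperparameters, a function $f\in\mathcal H$, and a fixed quantity $\phi$ to be predicted. If rounding is unbiased and Eq. (9) holds with a sufficiently large absolute constant, then with probability at least $1-\delta$, Algorithm 3 completes and*
$$\tilde{\mathsf K}_\nabla+(1-\varepsilon)\eta\mathsf I\preceq\mathsf L\mathsf L^\top\preceq\tilde{\mathsf K}_\nabla+(1+\varepsilon)\eta\mathsf I,\qquad|\hat\mu-\mu_\eta|\le\varepsilon\,\sigma_\eta\|f\|.$$
*The same holds for the Gram matrix of arbitrary unit vectors, with its norm in place of $n_x$.*

*Proof.* The estimates are homogeneous in $f$, so take $\|f\|=1$. Let $\theta=\varepsilon/5$. By Lemma 1, Eq. (9), and Theorem 1, the factorization completes with $\|\mathsf E\|\le\theta\eta$ with probability at least $1-\delta/2$. This proves the first claim, and we condition on such a factor. From Section 3.2,
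$$\|\mathsf L^{-1}\|\le\sqrt{2/\eta},\qquad\|\mathsf L^{-1}\mathbf y\|\le\sqrt2,\qquad\|\mathsf L^{-1}\mathbf k\|\le\sqrt2.$$

Let $\mathbf r=\mathsf L\mathbf a-\mathbf y$ be the residual of the computed solution. Each $r_i$ is a sum of contributions from $\mathcal O(\omega)$ levels, counting storage, subtraction, and division as levels. By Eq. (6) and $|y_i|\le1$, the sizes at one level total at most $C(1+\|\mathbf a\|)$. The second term of Eq. (9) then gives
$$\|\mathbf r\|\le Cu\,\omega\sqrt N(1+\|\mathbf a\|)\le\tfrac14\theta\sqrt\eta\,(1+\|\mathbf a\|).$$
Since $\mathbf a=\mathsf L^{-1}(\mathbf y+\mathbf r)$, we obtain $\|\mathbf a\|\le2$ and $\|\mathbf r\|\le\theta\sqrt\eta$. Similarly $\|\mathbf b\|\le2$. These bounds hold for every outcome of the solves.

Put $\mathbf r'=\mathsf L\mathbf b-\mathbf k$ and $\boldsymbol\alpha=\mathsf L^{-\top}\mathbf a$. Then $\|\boldsymbol\alpha\|\le3/\sqrt\eta$ and $\mathsf B\boldsymbol\alpha=\mathbf y+\mathbf r-\mathsf E\boldsymbol\alpha$. With $\mathbf w=\mathsf B^{-1}\mathbf k$,
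$$\mathbf b^\top\mathbf a=(\mathbf k+\mathbf r')^\top\boldsymbol\alpha=\mu_\eta+\mathbf w^\top(\mathbf r-\mathsf E\boldsymbol\alpha)+\mathbf r'^\top\boldsymbol\alpha.$$
By Eq. (3), the middle term is at most $4\theta\sigma_\eta$ in absolute value.

The vector $\boldsymbol\alpha$ is fixed before step 4, so the last term is a martingale. The squared bounds on its increments sum to at most $Cu^2\omega\|\boldsymbol\alpha\|^2$. By Azuma's inequality, its absolute value is at most $Cu\omega/\sqrt\eta$ with probability at least $1-\delta/2$. Step 5 adds an error of at most $Cu\omega$. By Eqs. (3) and (9), these two errors total at most
$$\frac{Cu\omega}{\sqrt\eta}\le\frac{Cu\omega\|\mathsf B\|^{1/2}}{\eta}\,\sigma_\eta\le\theta\sigma_\eta.$$
Hence $|\hat\mu-\mu_\eta|\le5\theta\sigma_\eta$. ∎

Rounding thus enlarges the error bound in Eq. (3) by at most a factor $1+\varepsilon$. This does not require $u\kappa(\mathsf B)$ to be small. For coincident points $\kappa(\mathsf B)=1+n_x/\eta$. With fixed $\varepsilon$, this is of order $\sqrt{n_x}/(u\omega)$ when the first term of Eq. (9) determines the nugget.

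## 7 Lower bounds

### 7.1 The Gaussian kernel

Storing the matrix already forces a nugget of nearly the size in Eq. (9). With round to nearest, it forces the linear growth in $n_x$ used in [14].

**Proposition 1.** *Consider the Gaussian kernel with any $d$ and $\boldsymbol\gamma$, with $n_x\ge C$ and $0\le\eta\le1$.*

- *(a) With round to nearest, there are points for which $\mathrm{fl}(\mathsf B)$ is indefinite whenever $\eta\le cun_x$.*
- *(b) With stochastic rounding, there are points for which $\mathrm{fl}(\mathsf B)$ is indefinite with probability at least $1-C/n_x$ whenever $\eta\le cu\sqrt{n_x}$.*

*Proof.* It suffices to examine a principal submatrix belonging to function values. Its stored diagonal entries are at most $1+\eta+u$. The spacing in $[\frac12,1]$ is $u/2$.

For (a), put $m=\lfloor n_x/3\rfloor$ points at each of three collinear locations with scaled spacing $\sqrt u/2$. The correlation $e^{-u/8}$ between neighbouring locations rounds to $1$. The correlation $e^{-u/2}$ between the outer locations rounds to $1-u/2$. The vector $(\mathbf 1,-2\cdot\mathbf 1,\mathbf 1)$ then has Rayleigh quotient at most $\eta+u-mu/6$.

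For (b), put $m=\lfloor n_x/2\rfloor$ points at each of two locations with correlation $\rho=3/4+u/4$. This number is midway between two floating-point numbers. The stored off-diagonal block is therefore $\rho\mathbf 1\mathbf 1^\top+\frac u4\mathsf R$, where $\mathsf R$ has independent random signs. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then
$$\|\Pi\mathsf R\Pi\|_F^2\ge m^2-\|(\mathsf I-\Pi)\mathsf R\|_F^2-\|\mathsf R(\mathsf I-\Pi)\|_F^2.$$
Each subtracted term has mean $m$. By Markov's inequality, $\|\Pi\mathsf R\Pi\|\ge\sqrt m/2$ with probability at least $1-8/(3m)$. If $\mathbf v_1,\mathbf v_2$ are the leading left and right singular vectors, the Rayleigh quotient of $(\mathbf v_1,-\mathbf v_2)$ is at most $\eta+u-u\sqrt m/8$. ∎

### 7.2 Other roundings and other algorithms

The next two results concern general covariance matrices. The first shows that coordinating the roundings of all entries does not avoid the square root.

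**Proposition 2.** *For even $N\ge C$ and $u\le c/N$, there is a positive semidefinite matrix $\mathsf A$ with diagonal at most one that has the following property. Every symmetric floating-point matrix $\hat{\mathsf A}$ with $|\hat a_{ij}-a_{ij}|\le u$ satisfies $\lambda_{\min}(\hat{\mathsf A})\le-cu\sqrt N$.*

*Proof.* See Appendix A.1. ∎

The second applies to any predictor that works from rounded covariances, whether or not it uses a factorization or a nugget.

**Proposition 3.** *Let $N=3m$ and $\eta>0$. Suppose that an algorithm receives only the Gram matrix of $\phi_1,\dots,\phi_N$, the vector $\mathbf y$, and $\mathrm{fl}(\mathbf k)$. Suppose also that, for all unit vectors $\phi_1,\dots,\phi_N,\phi,f\in\mathbb R^3$, it predicts $\langle f,\phi\rangle$ within $2\sigma_\eta$ with probability greater than $2/3$. Then $\eta\ge cu\sqrt N$ with stochastic rounding, and $\eta\ge cuN$ with round to nearest.*

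*Proof.* Let $\zeta>0$ be small and $\rho$ close to $3/4$. Use $m$ copies of each of
$$\sqrt{1-\zeta^2}\,\mathbf e_1+\zeta\mathbf e_3,\qquad\sqrt{1-\zeta^2}\,\mathbf e_1-\zeta\mathbf e_3,\qquad\mathbf e_2.$$
Take $f=\mathbf e_3$ and $\phi^\pm=\rho(1-\zeta^2)^{-1/2}\mathbf e_1+b\mathbf e_2\pm\zeta\mathbf e_3$, where $b>0$ makes these unit vectors. The correct answers are $\pm\zeta$. The two inputs differ only in $2m$ entries of $\mathbf k$, in which $\rho+\zeta^2$ and $\rho-\zeta^2$ are interchanged.

Each $\phi^\pm$ is a combination of the three data vectors with coefficients bounded by one. Spreading these coefficients over the copies in Eq. (2) gives $\sigma_\eta^2\le3\eta/m$. If $12\eta/m<\zeta^2$, the sign of the output identifies the case with probability greater than $2/3$. The input distributions must then have total variation distance greater than $1/3$.

For round to nearest, choose $\rho=3/4$ and $\zeta^2=u/8$. The inputs are identical, so $\eta\ge um/96$.

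For stochastic rounding, choose $\rho=3/4+u/4$ and $\zeta^2=u/(18\sqrt m)$. Each differing entry rounds up with probability $\frac12\pm\frac1{9\sqrt m}$. The Kullback–Leibler divergence is at most $1/(9m)$ per entry. Pinsker's inequality bounds the total variation distance by $1/3$, so $\eta\ge u\sqrt m/216$. ∎

### 7.3 The outer-product factorization

**Theorem 4.** *Let $N\ge C$ and $u\le cN^{-4}$. In each case below, there is an admissible matrix with $\lambda_{\min}(\mathsf B)\ge cN^\alpha u$ on which Algorithm 1 breaks down with probability at least $1/2$:*

- *(a) $\alpha=2$ for round to nearest and the given order;*
- *(b) $\alpha=3/2$ for round to nearest and the random order;*
- *(c) $\alpha=1$ for stochastic rounding and the given order;*
- *(d) $\alpha=1/2$ for stochastic rounding and the random order.*

*Cases (a) and (c) also hold if the largest diagonal entry is always selected as the pivot.*

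*Proof.* See Appendix A.2. ∎

## 8 Conclusions

With stochastic rounding, a bounded condition number is a much stronger requirement than a successful factorization or an accurate mean. For the preconditioned gradient-enhanced matrix, pairwise summation permits a nugget of order $u\sqrt{n_x}\ln N$, to first order in $u$, for all points and hyperparameters. With round to nearest, linear growth in $n_x$ cannot be avoided. Table 1 summarizes the bounds.

**Table 1.** Order of the required smallest eigenvalue or nugget, for a fixed failure probability below $1/2$ and in the ranges of $u$ stated above. In the last two rows, the lower bounds are those needed for the stored Gaussian matrix to be positive definite.

| Matrix and algorithm | Rounding | Sufficient | Necessary |
|---|---|---|---|
| General, Algorithm 1, given order | Nearest | $N^2u$ (classical) | $N^2u$ |
| General, Algorithm 1, random order | Nearest | $N^{3/2}u$ | $N^{3/2}u$ |
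| General, Algorithm 1, given order | Stochastic | $Nu$ | $Nu$ |
| General, Algorithm 1, random order | Stochastic | $N^{1/2}u\ln N$ | $N^{1/2}u$ |
| Gradient-enhanced, Algorithm 2 | Nearest | $Nu\ln N$ (classical) | $n_xu$ |
| Gradient-enhanced, Algorithm 2 | Stochastic | $n_x^{1/2}u\ln N$ | $n_x^{1/2}u$ |

The constants have not been optimized or tested numerically, and a logarithmic gap remains in the two square-root bounds. Theorem 3 does not assert relative accuracy for a posterior variance computed in working precision, where cancellation occurs. Blocked implementations that accumulate their inner products in other orders require a separate analysis.

## Appendix A Proofs

### A.1 Proof for Proposition 2

Let $N=2m$ and $h=u/2$, and let $\theta\in(0,1)$ be a small constant to be selected. For a symmetric $m\times m$ matrix $\mathsf Z$ with zero diagonal and entries in $[0,1)$, define
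$$\mathsf A=\frac58\mathbf 1\mathbf 1^\top+\frac18\begin{bmatrix}\mathsf Y&\theta\mathsf Y\\\theta\mathsf Y&\theta^2\mathsf Y\end{bmatrix},\qquad\mathsf Y=\mathsf I+\frac{8h}{\theta^2}\mathsf Z,\qquad\mathsf J=\begin{bmatrix}-\theta\mathsf I\\\mathsf I\end{bmatrix}.$$
For $mu$ small enough, $\mathsf A$ is positive semidefinite with entries in $[\frac58,\frac78]$. Also, $\mathsf J^\top\mathsf A\mathsf J$ has rank one.

Suppose that $\hat{\mathsf A}$ is a floating-point matrix within $u$ of $\mathsf A$ entrywise, and that $\hat{\mathsf A}\succeq-\tau h\sqrt m\,\mathsf I$ for a constant $0<\tau\le\theta^2$. We show that this is possible only for a proper subset of the matrices $\mathsf Z$.

Put $\mathsf F=\mathsf J^\top(\hat{\mathsf A}-\mathsf A)\mathsf J/h$, so that $|f_{ij}|\le8$. The entries of $\hat{\mathsf A}$ and the number $5/8$ are multiples of $h$. For $i\ne j$, it follows that $f_{ij}+z_{ij}$ is within $6\theta$ of an integer.

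By interlacing, $\mathsf F$ has at most one eigenvalue below $-2\tau\sqrt m$. That eigenvalue is at least $-8m$, and $\operatorname{tr}\mathsf F\le8m$. The singular values of $\mathsf F$ therefore sum to at most
$$24m+4\tau m^{3/2}\le5\tau m^{3/2}$$
for large $m$. Keeping the $r=\lceil\tau m\rceil$ largest of them leaves a Frobenius error of at most $5\tau m^{3/2}/\sqrt r\le5\theta m$.

The $m\times m$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net with at most $(9/\epsilon)^{(2m+1)r}$ elements [3, Lemma 3.1]. Those of Frobenius norm at most $8m$ thus have a $\theta m$-net with at most $(C/\theta)^{4mr}$ elements.

Regard $(z_{ij})_{i<j}$ as a point of the unit torus of dimension $D=m(m-1)/2$. We have shown that it lies in one of at most $(C/\theta)^{4mr}$ fixed balls of radius $12\theta m$. Each ball has volume at most $(C\theta)^D$. Select $\theta$ so that this is at most $2^{-D}$, and then $\tau$ so that $(C/\theta)^{4mr}2^{-D}<1$ for large $m$. Some $\mathsf Z$ lies outside all the balls, and it gives the required $\mathsf A$. ∎

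### A.2 Proof for Theorem 4

The diagonal blocks of a block-diagonal matrix are factorized independently, because subtracting zero is exact. We can therefore pad with an identity block, and it suffices to construct examples whose size is between $cN$ and $N$. Two facts about completed runs are needed.

**Fact 1.** *If the algorithm completes from a stored matrix with diagonal at most $a$, then the subsequent change in $\mathsf E$ has norm at most $CN^2ua$ at all times.*

Indeed, reading the diagonal recurrences backwards gives $\sum_kl_{ik}^2\le2a$, since $Nu$ is small. Reading the other recurrences backwards gives $|s_{ij}|\le2\sum_k|l_{ik}l_{jk}|\le4a$ at every step. Eq. (8) then proves the claim.

**Fact 2.** *Suppose that the remaining block $\mathsf S$ has size $m$ and all its entries are within $N^2u$ of $3/4$. If $\lambda_{\min}(\mathsf S)<-Cmu$, the algorithm breaks down. With stochastic rounding, it breaks down with probability at least $3/4$ if $\lambda_{\min}(\mathsf S)<-Cu$.*

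After one more step, the diagonal is at most $CN^2u$. If the run completes, Fact 1 bounds all errors after that step by $CN^4u^2\le u$. Completion thus requires $\mathsf S+\Delta\succeq-u\mathsf I$, where $\Delta$ is the error in that one step. Eq. (8) gives $\|\Delta\|\le Cmu$. With stochastic rounding, orthogonality of the contributions gives $\mathbb E(\mathbf v^\top\Delta\mathbf v)^2\le Cu^2$ for the lowest unit eigenvector $\mathbf v$ of $\mathsf S$. Chebyshev's inequality finishes the proof.

We also use the semicircle law [2, Theorem 2.9]. Suppose that a symmetric $m\times m$ matrix has independent, identically distributed entries on and above the diagonal, with mean zero, variance $s^2$, and fourth moment at most $Cs^4$. With probability tending to one as $m\to\infty$, at least two of its eigenvalues are below $-s\sqrt m$. One such eigenvalue survives any rank-one perturbation.

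**Case (a).** Let $h=u/2$, and let $w$ be a floating-point number with
$$0.55h\le w^2\le0.65h.\tag{10}$$
For even $m$, take a vector of signs $\boldsymbol\sigma\perp\mathbf 1$, put $\eta=\frac34m^2h$, and define
$$\mathsf B=\begin{bmatrix}\mathsf I_m&w\mathbf 1\boldsymbol\sigma^\top\\w\boldsymbol\sigma\mathbf 1^\top&\frac34\mathbf 1\mathbf 1^\top+\eta\mathsf I_m\end{bmatrix}.\tag{11}$$
This matrix is stored exactly. The exact Schur complement of its first block has smallest eigenvalue $\eta-m^2w^2\ge0.1m^2h$. The off-diagonal block has norm at most one, so $\lambda_{\min}(\mathsf B)\ge cm^2h$.

Since $h/2<\mathrm{fl}(w^2)<h$, each of the first $m$ steps changes entry $(i,j)$ of the second block by exactly $-h\sigma_i\sigma_j$. The remaining block is then
$$\mathsf S=\tfrac34\mathbf 1\mathbf 1^\top+\eta\mathsf I-mh\,\boldsymbol\sigma\boldsymbol\sigma^\top.$$
It has the eigenvalue $-m^2h/4$, and Fact 2 applies for large $m$.

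**Case (c).** Use Eq. (11) with $\boldsymbol\sigma=\mathbf 1$ and $\eta=mh/8$, where $8$ divides $m$. As before, $\lambda_{\min}(\mathsf B)\ge cmh$. In each of the first $m$ steps, every entry of the second block independently decreases by $h$ with probability $w^2/h$, and is otherwise unchanged. Hence
$$\mathsf S=(\tfrac34-mw^2)\mathbf 1\mathbf 1^\top+\eta\mathsf I-h\mathsf W,$$
where $\mathsf W$ has centred binomial entries of variance at least $m/5$. With probability tending to one, $\lambda_{\min}(\mathsf S)\le\eta-mh/\sqrt5\le-mh/4$. Fact 2 applies.

In both cases, largest-diagonal pivoting also eliminates the first block first.

**Case (d).** Take $\mathsf B=(\frac34+\frac h2)\mathbf 1\mathbf 1^\top+\eta\mathsf I_N$ with $\eta=\lfloor\sqrt N/8\rfloor h$. Every entry is a midpoint, so storage adds $h/2$ times a symmetric matrix of random signs. With probability tending to one, $\lambda_{\min}(\mathsf S)\le\eta-h\sqrt N/2$. Fact 2 applies again.

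**Case (b).** The previous construction fails in a random order because its large entries are eliminated early. We instead use entries of order $m^{-1/2}$ that persist through the factorization.

*Construction.* Let $\epsilon=\frac32 2^{-j}$ be a small constant, let $m$ be a large power of four, and put
$$g=\epsilon/\sqrt m,\qquad h=\tfrac23gu,\qquad M=\lceil\epsilon^{-2}\rceil m,\qquad n=M+m+1.$$
Now $h$ is the spacing in $[\frac23g,\frac43g]$. Select $w$ by Eq. (10) with this $h$. Let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix of size $m$ with its diagonal set to zero, so that $\|g\mathsf H\|\le2\epsilon$. Define
$$\mathsf B_0=\begin{bmatrix}\mathsf I_M&w\mathbf 1\mathbf 1^\top\\w\mathbf 1\mathbf 1^\top&\mathsf I_m+g\mathsf H\end{bmatrix},\qquad\mathsf B=\begin{bmatrix}\mathsf B_0&\mathsf B_0\mathbf v_0\\\mathbf v_0^\top\mathsf B_0&1\end{bmatrix}.$$
Here $\mathbf v_0=\tau(\mathbf 0_M,\mathbf 1_m)/\sqrt m$, and $\tau$ is selected so that $\mathbf v_0^\top\mathsf B_0\mathbf v_0=1-\eta$, with
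$$\eta=hMm/400.$$
Denote the first $M$ indices by $\mathcal D$ and the next $m$ by $\mathcal V$. The constants $C$ below do not depend on $\epsilon$, and $m$ is large in terms of $\epsilon$.

Since $\|\mathsf B_0-\mathsf I\|\le3\epsilon$, we have $\tau^2\in[\frac12,2]$ and $\|\mathsf B\|\le3$. The Schur complement of $\mathsf B_0$ equals $\eta$, so $\lambda_{\min}(\mathsf B)\ge c\eta$. For fixed $\epsilon$, this is of order $n^{3/2}u$.

Suppose that the run completes. By Fact 1, $\|\mathsf E\|\le Cn^2u$ at all times, and hence $\|\mathsf L\|\le C$ and $\|\mathsf S_k\|\le C$. By Eq. (8), the last row of the final $\mathsf E$ has norm at most $Cnu$. For $\mathbf v=(\mathbf v_0,-1)$ we have $\mathbf v^\top\mathsf B\mathbf v=\eta$, so
$$0\le\mathbf v^\top\mathsf L\mathsf L^\top\mathbf v\le\eta+\frac{\tau^2}m\Sigma+Cnu,\qquad\Sigma=\sum_{i,j\in\mathcal V}e_{ij}.\tag{12}$$
We show that $\Sigma$ is too negative for this to hold.

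*Pivots in $\mathcal D$ before index $n$.* Consider such a step, with $r$ indices of $\mathcal V$ remaining. Apart from row and column $n$, the remaining block is a Schur complement of $\mathsf I+\mathsf X$. Here $\mathsf X$ is $\mathsf B_0-\mathsf I$ plus the current error, and $\|\mathsf X\|\le4\epsilon$. For eliminated indices $J$ and remaining indices $R$, this Schur complement is
$$\mathsf I+\mathsf X_{RR}-\mathsf X_{RJ}(\mathsf I+\mathsf X_{JJ})^{-1}\mathsf X_{JR}.$$
The assumption on $u$ gives $Cn^2u\le\min(\epsilon^2,\epsilon w\sqrt m)$. In particular, the pivot column of $\mathsf X$ has norm at most $2w\sqrt m$. On the remaining indices of $\mathcal V$, it follows that
$$\mathsf S_k=\mathsf I+g\mathsf H+\mathsf F,\qquad\|\mathsf F\|\le C\epsilon^2,\qquad\|\mathbf l_k-w\mathbf 1\|\le C\epsilon w\sqrt m.$$

Call a remaining pair $(i,j)$ in $\mathcal V$ *good* if $i\ne j$, $|f_{ij}|\le g/6$, and both $l_{ik}$ and $l_{jk}$ are within $0.03w$ of $w$. Since $\|\mathsf F\|_F^2\le C\epsilon^4m$, all but $C\epsilon^2m^2$ pairs are good.

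For a good pair, $|s_{ij}|\in[\frac56g,\frac76g]$, and both $l_{ik}l_{jk}$ and its rounded value lie in $(0.51h,0.7h)$. The update therefore returns exactly $s_{ij}-h$, and it changes $e_{ij}$ by $l_{ik}l_{jk}-h\le-0.3h$.

By Eq. (8) and Cauchy–Schwarz, the other pairs contribute at most
$$Cu\big(m+\epsilon m\|g\mathsf H+\mathsf F\|_F\big)\le Cu(m+\epsilon^2m^{3/2})\le C\epsilon hm^2.$$
The step thus adds at most $-0.3hr^2+C\epsilon hm^2$ to $\Sigma$.

*Other pivots.* By Eq. (8) and $\|\mathsf S_k\|,\|\mathbf l_k\|\le C$, any step with $r$ indices of $\mathcal V$ remaining adds at most $Cur^{3/2}$ to $\Sigma$. The $m+1$ pivots outside $\mathcal D$ therefore add at most $Cum^{5/2}\le C\epsilon hMm^2$. If at most $\epsilon^2m$ indices of $\mathcal V$ follow index $n$, the pivots of $\mathcal D$ after index $n$ add at most $CMu\epsilon^3m^{3/2}\le C\epsilon hMm^2$.

*The ordering.* Generate the order by assigning independent uniform times in $[0,1]$ to the indices. With probability $\epsilon^2/2$, index $n$ has time greater than $1-\epsilon^2/2$. Independently, with probability at least $1/2$ for large $m$, all of the following hold:

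- at least $M/3$ indices of $\mathcal D$ have time below $1/2$;
- at least $m/3$ indices of $\mathcal V$ have time above $1/2$;
- at most $\epsilon^2m$ indices of $\mathcal V$ have time above $1-\epsilon^2/2$.

On these events, a sufficiently small absolute constant $\epsilon$ gives
$$\Sigma\le\Big(-\frac1{90}+C\epsilon\Big)hMm^2\le-\frac{hMm^2}{100}.$$
The right side of Eq. (12) is then at most $-\eta+Cnu$, which is negative for large $m$. The run cannot complete, so breakdown has probability at least $\epsilon^2/4$.

Finally, use $\lceil4/\epsilon^2\rceil$ copies of $\mathsf B$ as diagonal blocks. Their induced orders are independent, so at least one breaks down with probability at least $1-e^{-1}>1/2$. ∎
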